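\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{mathtools}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{thm}[definition]{Theorem}
\newtheorem{coro}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\To{\longrightarrow}
\def\spr{\textnormal{spr}}
\def\interior{\textnormal{int}}
\def\conv{\textnormal{conv}}
\def\condL{\underline{L}}
\def\defeq{\coloneqq}

\begin{document}
\title{The Geometry of Mixability: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cabrera Pacheco and Williamson proved that a smooth proper loss function $\ell$ is $\eta$-mixable exactly when the superprediction set of $\eta\ell$ slides freely inside that of the log loss. We give a one-page proof, for any finite number of outcomes, in which each implication comes from differentiating one explicit function along a line segment. It uses no curvature and no separation, minimax or fixed point theorem, and it needs neither smoothness nor properness of $\ell$. We also give a direct proof of the companion characterization of fundamental binary losses, with the exact constant.
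\end{abstract}

\maketitle

\section{Introduction}\label{section-intro}

In \emph{prediction with expert advice}~\cite{Vovk_game}, a learner repeatedly combines the predictions of $N$ experts, and all predictions are scored by a loss function $\ell$. If $\ell$ is \emph{$\eta$-mixable}, the learner can keep its total loss at most $\eta^{-1}\ln N$ above that of the best expert, however long the game lasts. This article concerns a geometric description of the losses with this property.

\subsection{Characterizations of mixable and fundamental loss functions}

The model example of a mixable loss is the log loss, which we denote by $\lambda$. Other losses can be tested against it, either through Bayes risks, as done by van Erven, Reid and Williamson~\cite{ERW}, or, for two outcomes, through the curvatures of the loss curves, as done by Vovk~\cite{Vovk_fund}. Vovk also showed that the opposite curvature bound singles out the \emph{fundamental} losses. Cabrera Pacheco and Williamson~\cite[Theorems~1.1 and~4.23]{CPW} expressed both properties in terms of the superprediction set $\spr(\ell)$. We prove their theorem in the following form (see Section~\ref{subsection-setup} and Definition~\ref{def-fundamental} for the terminology).

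\begin{thm}\label{thm-main}
Let $\ell$ be a loss function on $n\geq 2$ outcomes.
\begin{enumerate}[(a)]
\item For every $\eta>0$, $\ell$ is $\eta$-mixable if and only if $\spr(\eta\ell)$ slides freely inside $\spr(\lambda)$.
\item Let $n=2$ and let $\ell$ be proper, mixable and of class $C^2$ on the interior of the simplex. Then $\ell$ is fundamental if and only if $\spr(\lambda)$ slides freely inside $\spr(\gamma\ell)$ for some $\gamma>0$.
\end{enumerate}
\end{thm}

In~\cite{CPW}, part~(a) is obtained for proper losses whose image is a $C^2$ hypersurface. These hypotheses play no role in the proof given here.

\subsection{Description of results and structure of the article}

Sections~\ref{section-binary} and~\ref{section-multiclass} are independent of each other, and both rely only on Section~\ref{subsection-setup}.
\begin{enumerate}
\item Section~\ref{section-binary} treats the binary statement~(b), and identifies the values of $\gamma$ for which sliding occurs (Theorem~\ref{thm-fundamental}).
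\item Section~\ref{section-multiclass} contains the main argument, the proof of~(a) for all $n\geq2$ (Lemma~\ref{lemma-sliding} and Theorem~\ref{thm-mixable}).
\item Section~\ref{section-convex}, which is not needed for Theorem~\ref{thm-main}, deduces the descriptions of mixability by Minkowski summands and by Bayes risks, again without smoothness (Corollary~\ref{coro-summand}).
\end{enumerate}

\subsection{Setup}\label{subsection-setup}

Let $\Delta^n\subset\R^n$ be the set of probability vectors and $\interior(\Delta^n)$ the set of those with positive entries. Inequalities between vectors are read coordinatewise. A \emph{loss function} is a continuous map $\ell\colon\Delta^n\To[0,\infty]^n$ that is finite on $\interior(\Delta^n)$. Its \emph{superprediction set} is
\begin{equation*}
\spr(\ell)\defeq\{x\in\R^n \mid x\geq\ell(q)\textnormal{ for some }q\in\Delta^n\}.
\end{equation*}
Every superprediction set $S$ has the following properties:
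\begin{equation}\label{eq-S}
\emptyset\neq S\subset\R^n_{\geq0},\qquad S+\R^n_{\geq0}\subset S,\qquad S\textnormal{ is closed}.
\end{equation}
For the last one, if $\ell(q^j)\leq x^j$ and $x^j\to x$, then $\ell(q)\leq x$ for any limit point $q$ of the sequence $(q^j)$.

The loss is \emph{proper} if $\la p,\ell(p)\ra\leq\la p,\ell(q)\ra$ for all $p,q\in\Delta^n$, with $0\cdot\infty=0$. In that case $\ell(p)$ minimizes $\la p,\cdot\ra$ on $\spr(\ell)$ for each $p\in\interior(\Delta^n)$.

\begin{definition}
Let $E(x)\defeq(e^{-x_1},\dots,e^{-x_n})$. For $\eta>0$, a loss function $\ell$ is \emph{$\eta$-mixable} if the set $E(\eta\,\spr(\ell))=E(\spr(\eta\ell))$ is convex. It is \emph{mixable} if this holds for some $\eta>0$.
\end{definition}

\begin{definition}
Let $A,B\subset\R^n$ be closed. Then $A$ \emph{slides freely inside} $B$ if for every $x\in\partial B$ there is $y\in\R^n$ with $x\in A+y\subset B$.
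\end{definition}

The \emph{log loss} is $\lambda(p)\defeq(-\ln p_1,\dots,-\ln p_n)$. Since $x\geq\lambda(q)$ means $E(x)\leq q$, we have
\begin{equation}\label{eq-spr-log}
\spr(\lambda)=\Big\{x\in\R^n \,\Big|\, \sum_{i}e^{-x_i}\leq1\Big\},\qquad \partial\,\spr(\lambda)=\lambda(\interior(\Delta^n)).
\end{equation}
Sections~\ref{section-binary} and~\ref{section-convex} also use \emph{Gibbs' inequality}: for $p\in\interior(\Delta^n)$, the point $\lambda(p)$ is the only minimizer of $\la p,\cdot\ra$ on $\spr(\lambda)$. Indeed, $-\ln r\geq 1-r$ gives $\la p,x-\lambda(p)\ra\geq1-\sum_ie^{-x_i}$, with equality only at $x=\lambda(p)$.

\subsection{Motivation}\label{subsection-motivation}

By~\eqref{eq-spr-log}, the map $E$ turns translates of $\spr(\lambda)$ into half-spaces, intersected with $\R^n_{>0}$. Sliding therefore provides supporting half-spaces of $C=E(\spr(\eta\ell))$, and it is tempting to conclude at once that $C$ is convex. However, that conclusion calls for support at every boundary point of the \emph{inner} set, whereas sliding gives a contact at every boundary point of the \emph{outer} set. Parts of the inner boundary may never be touched. This happens already for the Brier loss $\ell(p)=(p_2^2,p_1^2)$, whose superprediction set has two boundary rays on the coordinate axes.

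We avoid examining the boundary at all. Given $w$ in the convex hull of $C$, we look for a contact point that almost dominates $w$ by minimizing $\sum_i(w_i/z_i)^k$ over the closed convex hull, with $k$ large. All partial derivatives of this function are negative, so its gradient at the minimizer determines a point $p\in\interior(\Delta^n)$. The minimizer turns out to be the contact point that sliding provides at $\lambda(p)$.

\subsection{Relation to previous works}

The following arguments are the closest to ours.
\begin{itemize}
\item {\bf Cabrera Pacheco--Williamson~\cite{CPW}.} Their proof of~(a) computes second fundamental forms in graph coordinates, turns a comparison of these forms into a local inclusion, and makes the inclusion global by means of support functions. The Bayes risk criterion of~\cite{ERW} likewise rests on a Hessian computation. None of these steps is needed here.

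\item {\bf Vovk~\cite{Vovk_def} and Chernov--Vovk~\cite{CV}.} For $n=2$, these papers describe mixability by translates of the log loss curve through the boundary points of $\spr(\ell)$. The correspondence between translates and half-planes is in~\cite[Section~7]{CV}, and~\cite[Lemma~2]{CV} shows in effect that proper mixable binary losses slide. Lemma~\ref{lemma-sliding} and the first half of the proof of Theorem~\ref{thm-mixable} are their argument written in $n$ coordinates.

\item {\bf Chernov--Kalnishkan--Zhdanov--Vovk~\cite{CKZV}.} Inequality~\eqref{eq-contact} below is their \emph{supermartingale property}, and is also a form of the \emph{central condition} of~\cite{EGMRW}. To return from it to mixability, they assume continuous dependence on $p$ and use Levin's lemma~\cite[Lemma~8]{CKZV}. For $n=2$ that lemma follows from the intermediate value theorem, but in general its proof is of fixed point type.

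\item {\bf Mhammedi--Williamson~\cite{MW}.} The difficulty described in Section~\ref{subsection-motivation} can also be approached through a density theorem such as~\cite[Theorem~5]{MW}, which is stated for losses with a differentiable Bayes risk. Density results of this kind go back to Arrow, Barankin and Blackwell~\cite{ABB}; see also~\cite{Kardaras}.
\end{itemize}

The simplification over these works lies in the passage from sliding to mixability, where one minimization replaces the curvature comparison, the fixed point lemma or the density theorem. Its ingredients are familiar in other fields. Inequality~\eqref{eq-contact} characterizes log-optimal portfolios, or num\'eraires~\cite[Chapter~16]{CT}, and adding two such inequalities is a standard way to prove uniqueness. Sums of negative powers, as approximations to a max-min problem, are the fairness criteria of Mo and Walrand~\cite{MoW}.

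\section{Fundamentality for Binary Classification}\label{section-binary}

In this section $n=2$. For $t\in(0,1)$ we put $p_t\defeq(t,1-t)$ and abbreviate $\ell(p_t)$ to $\ell(t)$. Thus $\lambda'(t)=\big(-\frac1t,\frac1{1-t}\big)$, and this vector spans the line orthogonal to $p_t$. We begin with the classical description of properness by a weight function (cf.~\cite{SAM,RW}).

\begin{lemma}\label{lemma-weight}
Let $d\colon(0,1)\To\R^2$ satisfy $d'=g\lambda'$ for a continuous real function $g$. Then $g\geq0$ if and only if
\begin{equation}\label{eq-d-proper}
\la p_s,d(t)-d(s)\ra\geq0\quad\textnormal{for all }s,t\in(0,1).
\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{equation*}
\la p_s,d(t)-d(s)\ra=\int_s^t g(r)\,\frac{r-s}{r(1-r)}\,dr.
\end{equation*}
If $g\geq0$, this is non-negative for either order of $s$ and $t$. If $g(s)<0$, it is negative for $t$ slightly larger than $s$.
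\end{proof}

Let $\ell$ be proper and of class $C^2$ on $(0,1)$. Since $\la p_t,\ell(\cdot)\ra$ is minimal at $t$, the vector $\ell'(t)$ is orthogonal to $p_t$. Hence $\ell'=\rho\lambda'$ for a $C^1$ function $\rho$, and $\rho\geq0$ by Lemma~\ref{lemma-weight}. The curvature of the loss curve is then
\begin{equation}\label{eq-curvature}
\kappa_\ell\defeq\frac{|\det(\ell',\ell'')|}{|\ell'|^3}=\frac{\rho^2\,|\det(\lambda',\lambda'')|}{\rho^3\,|\lambda'|^3}=\frac{\kappa_\lambda}{\rho},
\end{equation}
where $\kappa_\lambda>0$. We set $\kappa_\ell=\infty$ wherever $\ell'=0$, a case excluded in~\cite{CPW}.

\begin{definition}\label{def-fundamental}
A proper, mixable, binary loss function $\ell$ of class $C^2$ on $(0,1)$ is \emph{fundamental} if $\sup_t\kappa_\ell(t)/\kappa_\lambda(t)<\infty$.
\end{definition}

\begin{remark}
This is the form in which fundamentality is used in~\cite[Section~2.5]{CPW}. Vovk defined the notion through algorithmic randomness and proved, for his class of computable smooth losses, that it is equivalent to the condition above~\cite[Lemma~1]{Vovk_fund}. As in~\cite{CPW}, that condition is our starting point.
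\end{remark}

Theorem~\ref{thm-main}(b) is immediate from the next statement.

\begin{thm}\label{thm-fundamental}
Let $\ell$ be a proper binary loss function of class $C^2$ on $(0,1)$ and let $\gamma>0$. Then $\kappa_\ell\leq\gamma\kappa_\lambda$ on $(0,1)$ if and only if $\spr(\lambda)$ slides freely inside $\spr(\gamma\ell)$.
\end{thm}

\begin{proof}
Since $\kappa_{\gamma\ell}=\kappa_\ell/\gamma$, we may take $\gamma=1$. Put $d\defeq\ell-\lambda$, so that $d'=(\rho-1)\lambda'$. By~\eqref{eq-curvature} the curvature bound says that $\rho\geq1$, which by Lemma~\ref{lemma-weight} is equivalent to~\eqref{eq-d-proper}.

Suppose that $\spr(\lambda)$ slides freely inside $\spr(\ell)$, and fix $t$. The point $\ell(t)$ minimizes $\la p_t,\cdot\ra$ on $\spr(\ell)$, so it is a boundary point, and $\ell(t)\in\spr(\lambda)+y\subset\spr(\ell)$ for some $y$. Then $\ell(t)-y$ minimizes $\la p_t,\cdot\ra$ on $\spr(\lambda)$, and Gibbs' inequality forces $y=d(t)$. Hence $\lambda(s)+d(t)\in\spr(\ell)$ for every $s$. By properness $\la p_s,\lambda(s)+d(t)\ra\geq\la p_s,\ell(s)\ra$, which is~\eqref{eq-d-proper}.

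Conversely, suppose that $\rho\geq1$. Then $(\ell_2-\ell_1)'(t)\geq\frac{1}{t(1-t)}$, so $\ell_2-\ell_1$ maps $(0,1)$ onto $\R$. Every $x\in\R^2$ can therefore be written as
\begin{equation*}
x=\ell(s)+(c,c),\qquad\textnormal{with } s\in(0,1)\textnormal{ and }c=\la p_s,x-\ell(s)\ra.
\end{equation*}
If $c<0$, then $x$ is outside the closed set $\spr(\ell)$ by properness, and if $c>0$, then $x$ is in its interior. So each boundary point of $\spr(\ell)$ equals $\ell(t)$ for some $t\in(0,1)$, and thus lies in $\spr(\lambda)+d(t)$. This translate is contained in $\spr(\ell)$: for $x=a+d(t)$ with $a\in\spr(\lambda)$, Gibbs' inequality and~\eqref{eq-d-proper} give
\begin{equation*}
c=\la p_s,a-\lambda(s)\ra+\la p_s,d(t)-d(s)\ra\geq0.\qedhere
\end{equation*}
\end{proof}

\section{Mixability for Binary and Multi-Class Classification}\label{section-multiclass}

Let $\ell$ be a loss function on $n\geq2$ outcomes, let $\eta>0$, and put
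\begin{equation*}
S\defeq\spr(\eta\ell),\qquad C\defeq E(S)\subset(0,1]^n.
\end{equation*}
The map $E$ is an order-reversing homeomorphism from $\R^n$ onto $\R^n_{>0}$. So by~\eqref{eq-S}, the set $C$ is closed in $\R^n_{>0}$ and contains every positive vector lying below one of its points.

\begin{lemma}\label{lemma-sliding}
The set $S$ slides freely inside $\spr(\lambda)$ if and only if for every $p\in\interior(\Delta^n)$ there is $u\in C$ such that
\begin{equation}\label{eq-contact}
\sum_i p_i\,\frac{z_i}{u_i}\leq1\quad\textnormal{for all }z\in C.
\end{equation}
\end{lemma}

\begin{proof}
The translates of $S$ that contain $\lambda(p)$ are the sets $S+\lambda(p)-a$ with $a\in S$. If $u=E(a)$ and $z=E(x)$, then $E(x+\lambda(p)-a)$ has coordinates $p_iz_i/u_i$. Now apply~\eqref{eq-spr-log}.
\end{proof}

We can now prove Theorem~\ref{thm-main}(a).

\begin{thm}\label{thm-mixable}
The set $C$ is convex if and only if $S$ slides freely inside $\spr(\lambda)$.
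\end{thm}

\begin{proof}
Suppose that $C$ is convex and let $p\in\interior(\Delta^n)$. The function $\la p,\cdot\ra$ has compact sublevel sets in $S$, so it has a minimizer $a\in S$. (If $\ell$ is proper, take $a=\eta\ell(p)$.) Then $u\defeq E(a)$ maximizes $\sum_ip_i\ln z_i$ over $z\in C$. For any $z\in C$ the segment from $u$ to $z$ lies in $C$, and so
\begin{equation*}
0\geq\frac{d}{dt}\bigg|_{t=0}\sum_ip_i\ln\big(u_i+t(z_i-u_i)\big)=\sum_ip_i\,\frac{z_i}{u_i}-1.
\end{equation*}
This is~\eqref{eq-contact}.

Conversely, suppose that $S$ slides freely inside $\spr(\lambda)$. Let $w$ belong to the convex hull $\conv(C)\subset(0,1]^n$ and let $k\geq1$. On the compact convex set $K\defeq\overline{\conv(C)}$, the function
\begin{equation*}
f(z)\defeq\sum_i\Big(\frac{w_i}{z_i}\Big)^k
\end{equation*}
is continuous with values in $(0,\infty]$, so it has a minimizer $v$. From $f(v)\leq f(w)=n$ we get
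\begin{equation}\label{eq-dominate}
v\geq n^{-1/k}\,w.
\end{equation}
Define $p\in\interior(\Delta^n)$ by $p_i\defeq(w_i/v_i)^k/f(v)$, and let $u\in C$ be given by Lemma~\ref{lemma-sliding}. The closed half-space in~\eqref{eq-contact} contains $C$, hence also $K$, so $\sum_ip_iv_i/u_i\leq1$. Moreover, the segment from $v$ to $u$ lies in $K$, and so
\begin{equation*}
0\leq\frac{d}{dt}\bigg|_{t=0}f\big(v+t(u-v)\big)=kf(v)\Big(1-\sum_ip_i\,\frac{u_i}{v_i}\Big).
\end{equation*}
Together these two inequalities give
\begin{equation*}
\sum_ip_i\,\frac{(u_i-v_i)^2}{u_iv_i}=\sum_ip_i\,\frac{u_i}{v_i}+\sum_ip_i\,\frac{v_i}{u_i}-2\leq0.
\end{equation*}
Thus $v=u\in C$, and $n^{-1/k}w\in C$ by~\eqref{eq-dominate}. Letting $k\to\infty$ yields $w\in C$. Hence $C$ is convex.
\end{proof}

\begin{remark}
Only~\eqref{eq-S} was used. Theorem~\ref{thm-main}(a) therefore holds for a non-negative loss on an arbitrary set of predictions, provided its superprediction set is non-empty and closed. For a proper mixable loss, the proof shows that the translation vector at $\lambda(p)$ is $\lambda(p)-\eta\ell(p)$.
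\end{remark}

\section{Connections to convex geometry}\label{section-convex}

The \emph{Bayes risk} of $\ell$ is $\condL^{\ell}(p)\defeq\inf_{q\in\Delta^n}\la p,\ell(q)\ra$. For $p\in\interior(\Delta^n)$ it is the minimum of $\la p,\cdot\ra$ on $\spr(\ell)$. For smooth proper losses, condition~(ii) below comes from~\cite[Section~4]{CPW}, and the equivalence of~(i) and~(iii) is due to van Erven, Reid and Williamson~\cite{ERW}. Both are quick consequences of Theorem~\ref{thm-mixable}.

\begin{coro}\label{coro-summand}
For a loss function $\ell$ and $\eta>0$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\ell$ is $\eta$-mixable;
\item $\spr(\lambda)=\spr(\eta\ell)+M$ for some closed convex set $M$;
\item $G\defeq\condL^{\lambda}-\eta\condL^{\ell}$ is concave on $\interior(\Delta^n)$.
\end{enumerate}
\end{coro}

\begin{proof}
Let $S=\spr(\eta\ell)$ and assume~(i). The set $M\defeq\bigcap_{x\in S}(\spr(\lambda)-x)$ is closed and convex, and consists of all $y$ with $S+y\subset\spr(\lambda)$. By Theorem~\ref{thm-mixable}, $S+M$ contains $\lambda(\interior(\Delta^n))$, and by~\eqref{eq-S} it then contains all of $\spr(\lambda)$. This proves~(ii).

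If~(ii) holds, then $G(p)=\inf_{y\in M}\la p,y\ra$, which gives~(iii).

Assume~(iii) and fix $p\in\interior(\Delta^n)$. The finite concave function $G$ has a supporting affine function at $p$. That is, there is $y\in\R^n$ with $G(q)\leq\la q,y\ra$ for all $q\in\interior(\Delta^n)$, with equality at $q=p$. For $x\in S$ it follows that
\begin{equation*}
\la q,x+y\ra\geq\eta\condL^{\ell}(q)+G(q)=\la q,\lambda(q)\ra.
\end{equation*}
Taking $q=E(x+y)/Z$ with $Z=\sum_ie^{-x_i-y_i}$ gives $\ln Z\leq0$. Hence $S+y\subset\spr(\lambda)$. If $a$ minimizes $\la p,\cdot\ra$ on $S$, then $\la p,a+y\ra=\la p,\lambda(p)\ra$, so $a+y=\lambda(p)$ by Gibbs' inequality. Thus $S$ slides freely inside $\spr(\lambda)$, and Theorem~\ref{thm-mixable} gives~(i).
\end{proof}

\section{Conclusions}

The proofs above show what each part of the theorem of~\cite{CPW} depends on.
\begin{itemize}
\item The equivalence of mixability and sliding is a first-order fact about sets satisfying~\eqref{eq-S}. One implication is the optimality condition for $\sum_ip_i\ln z_i$, and the other follows from the optimality condition for $\sum_i(w_i/z_i)^k$.
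\item For fundamentality, second derivatives enter only through the definition. The curvature bound and the sliding condition both amount to the properness inequality~\eqref{eq-d-proper} for $\gamma\ell-\lambda$.
\end{itemize}

\begin{thebibliography}{vEGM{\etalchar{+}}15}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[ABB53]{ABB}
Kenneth~J. Arrow, Edward~W. Barankin, and David Blackwell.
\newblock Admissible points of convex sets.
\newblock In {\em Contributions to the Theory of Games II}, pages 87--91. Princeton University Press, 1953.

\bibitem[CKZV10]{CKZV}
Alexey Chernov, Yuri Kalnishkan, Fedor Zhdanov, and Vladimir Vovk.
\newblock Supermartingales in prediction with expert advice.
\newblock {\em Theoret. Comput. Sci.}, 411:2647--2669, 2010.
\newblock arXiv:1003.2218.

\bibitem[CPW23]{CPW}
Armando~J. Cabrera~Pacheco and Robert~C. Williamson.
\newblock The geometry of mixability.
\newblock {\em Transactions on Machine Learning Research}, 2023.
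\newblock Numbering as in arXiv:2302.11905.

\bibitem[CT06]{CT}
Thomas~M. Cover and Joy~A. Thomas.
\newblock {\em Elements of Information Theory}.
\newblock Wiley, second edition, 2006.

\bibitem[CV09]{CV}
Alexey Chernov and Vladimir Vovk.
\newblock Prediction with expert evaluators' advice, 2009.
\newblock arXiv:0902.4127.

\bibitem[Kar12]{Kardaras}
Constantinos Kardaras.
\newblock Maximality and num\'eraires in convex sets of nonnegative random variables, 2012.
\newblock arXiv:1202.4703.

\bibitem[MW00]{MoW}
Jeonghoon Mo and Jean Walrand.
\newblock Fair end-to-end window-based congestion control.
\newblock {\em IEEE/ACM Transactions on Networking}, 8(5):556--567, 2000.

\bibitem[MW18]{MW}
Zakaria Mhammedi and Robert~C. Williamson.
\newblock Constant regret, generalized mixability, and mirror descent.
\newblock In {\em Advances in Neural Information Processing Systems}, volume~31, 2018.
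\newblock arXiv:1802.06965.

\bibitem[RW10]{RW}
Mark~D. Reid and Robert~C. Williamson.
\newblock Composite binary losses.
\newblock {\em J. Mach. Learn. Res.}, 11:2387--2422, 2010.

\bibitem[SAM66]{SAM}
Emir~H. Shuford, Arthur Albert, and H.~Edward Massengill.
\newblock Admissible probability measurement procedures.
\newblock {\em Psychometrika}, 31(2):125--145, 1966.

\bibitem[vEGMRW15]{EGMRW}
Tim van Erven, Peter~D. Gr\"unwald, Nishant~A. Mehta, Mark~D. Reid, and Robert~C. Williamson.
\newblock Fast rates in statistical and online learning.
\newblock {\em J. Mach. Learn. Res.}, 16:1793--1861, 2015.

\bibitem[vERW12]{ERW}
Tim van Erven, Mark~D. Reid, and Robert~C. Williamson.
\newblock Mixability is {B}ayes risk curvature relative to log loss.
\newblock {\em J. Mach. Learn. Res.}, 13:1639--1663, 2012.

\bibitem[Vov98]{Vovk_game}
Vladimir Vovk.
\newblock A game of prediction with expert advice.
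\newblock {\em J. Comput. System Sci.}, 56(2):153--173, 1998.

\bibitem[Vov07]{Vovk_def}
Vladimir Vovk.
\newblock Defensive forecasting for optimal prediction with expert advice, 2007.
\newblock arXiv:0708.1503.

\bibitem[Vov15]{Vovk_fund}
Vladimir Vovk.
\newblock The fundamental nature of the log loss function.
\newblock In volume 9300 of {\em Lecture Notes in Computer Science}, pages 307--318. Springer, 2015.
\newblock arXiv:1502.06254.

\end{thebibliography}

\end{document}
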